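# Fourth-Root Acceleration in Gaussian Variational Inference for Regression Posteriors

Claude

*Autonomous unpublished manuscript*

**Abstract.** With pointwise access to a strongly log-concave, log-smooth target of condition number $\kappa$, Gaussian variational inference (GVI) is known to require $\kappa^{1-o(1)}$ queries in the worst case. We ask how much of this obstruction survives for regression posteriors, whose potential is a sum of convex functions of linear predictors. The optimal dependence turns out to be $\kappa^{1/4}$. We give a black-box algorithm attaining it, up to factors polynomial in the dimension, the inverse accuracy and $\log\kappa$, for any number of observations and any convex losses. We prove a matching lower bound in dimension $\Theta((\log\kappa)^3)$ against all randomized algorithms with exact derivatives of any fixed order. The exponent $1/4$ also governs the dependence on the Hessian-Lipschitz constant. For bounded queries of finite precision, the lower bound already holds for Bayesian logistic regression.

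## 1 Introduction

Variational inference replaces a posterior by the closest member of a tractable family. Black-box implementations use only evaluations of the log-density and its derivatives, so their cost is measured in queries. In ordinary strongly convex minimization, momentum lowers this cost from order $\kappa$ to order $\sqrt\kappa$, where $\kappa$ is the condition number (Nesterov, 2004).

Park, Jang and Chen (2026) showed that Gaussian variational inference (GVI) behaves differently. Exact Gaussian expectations allow the rate $\sqrt\kappa$, but pointwise access forces $\kappa^{1-o(1)}$ queries, already in dimension $\Theta((\log\kappa)^2)$. They recover acceleration when the normalized Hessian-Lipschitz constant $\lambda_H$ is small, at a cost that grows like $\lambda_H^2$. They leave open which other structures permit it.

Their hard potential penalizes the distance to a ball from which a small cap has been removed. The ball conceals the cap, because a typical distant query is projected onto the sphere and learns nothing. The posteriors in their experiments have a different form. Logistic and probit regression *add* one term per observation, and each term depends on one linear predictor. In a sum, one term cannot conceal another, although it may drown it in noise. How much of the lower bound survives for such posteriors?

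We answer this question with three results.

- **A fourth-root algorithm.** For every regression posterior, $\min\{\kappa,1+\lambda_H\}^{1/4}$ queries suffice, up to logarithms and polynomial factors in the dimension and inverse accuracy (Theorem 2.1). The algorithm does not see the data or the losses. The result extends to terms that depend on several predictors.
- **A matching lower bound.** Every randomized algorithm needs $\kappa^{1/4}/\operatorname{polylog}\kappa$ queries, even with exact higher derivatives and a bounded initial gap (Theorem 3.1).
- **Logistic regression.** The same exponent is necessary for ordinary logistic regression when queries have polylogarithmic norm and precision (Theorem 4.1).

### 1.1 Related work

GVI is convex in mean and covariance-factor coordinates for log-concave targets (Challis and Barber, 2013; Domke, 2020). Challis and Barber study the class of posteriors considered here with the individual terms visible, in which case the objective reduces to one-dimensional integrals. For black-box access, the existing guarantees under curvature bounds are at least linear in the condition number (Diao et al., 2023; Domke et al., 2023; Kim et al., 2026), or in its affine-invariant version (Lai and Chen, 2026). We know of no earlier sublinear bound, and no polynomial lower bound, for the full class of regression posteriors in polylogarithmic dimension. Learning a sum of ridge functions from queries has a cost that grows with the number of terms (Chen, Klivans and Meka, 2021).

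Our estimator uses multilevel splitting (Kahn and Harris, 1951). Dean and Dupuis (2009) relate its efficiency to the choice of an importance function, which is usually designed from a known model. Owen, Maximov and Chertkov (2019) treat unions of known halfspaces. Probing an unknown rare event at inflated variance is common in reliability analysis (Bucher, 2009). What is new here is an importance function built from such probes, with a worst-case guarantee whose exponent is optimal.

From Park, Jang and Chen we take the idea of placing a steep term in the Gaussian tail and showing that one Gaussian cannot protect against many directions. Our way of hiding that term is different and leads to a matrix–vector query problem. For that problem we use sequential Gaussian conditioning, as in Simchowitz, El Alaoui and Recht (2018). Communication arguments for matrix–vector queries appear in Sun et al. (2019).

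### 1.2 Problem setup

For a target proportional to $e^{-V}$ on $\mathbb R^d$ and a Gaussian $q$, let
$$F(q):=\mathbb E_q[V(X)]+\mathbb E_q[\log q(X)],$$
and let $F^\star$ be the minimum over Gaussians. Write $\gamma:=\mathcal N(0,I_d)$, $\xi\sim\gamma$ and $G\sim\mathcal N(0,1)$. The letters $c,C$ denote positive absolute constants that may change between occurrences. We normalize the strong convexity parameter to one.

**Assumption 1.1.** The potential is $C^2$ and satisfies $I\preceq\nabla^2V\preceq\kappa I$, where $\kappa\ge2$.

Then $F$ is $1$-strongly convex in $(m,A)$, where $q=\mathcal N(m,A^2)$ with $A\succ0$, for the Euclidean and Frobenius norms. Its minimizer $q_\star$ satisfies $\mathbb E_{q_\star}\nabla V=0$ and $A_\star\preceq I$. See Park, Jang and Chen (2026, Section 1.2).

**Assumption 1.2.** For some $n$, matrices $A_i\in\mathbb R^{k\times d}$ and convex functions $\ell_i:\mathbb R^k\to\mathbb R$,
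$$V(x)=\sum_{i=1}^n\ell_i(A_ix).$$

Let $\mathcal R_{d,k}(\kappa)$ be the class of potentials satisfying both assumptions. A Gaussian prior contributes $d$ terms of rank one. Thus $k=1$ includes logistic, probit and graph-probit posteriors, and a fixed $k$ includes multinomial regression. For $k=d$, Assumption 1.2 is vacuous.

**Queries and accuracy.** A query of order $r$ returns $V$ and its derivatives through order $r$ at one point. The algorithm knows $d$, $k$ and $\kappa$. It also knows a bound $\Delta_0\ge\max\{1,F(\gamma)-F^\star\}$ and a bound $\lambda_H\in[0,\infty]$ on the operator-norm Lipschitz constant of $\nabla^2V$. It does not know $n$, $A_i$ or $\ell_i$. It attains accuracy $\varepsilon$ if its output satisfies $\mathbb E[F(q)-F^\star]\le\varepsilon$.

## 2 Fourth-root acceleration by splitting

**Theorem 2.1.** *Let $0<\varepsilon\le1$ and $L_0:=\log(16d\kappa\Delta_0/\varepsilon)$. There is a randomized algorithm that attains accuracy $\varepsilon$ for every $V\in\mathcal R_{d,k}(\kappa)$ using at most*
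$$\min\{\kappa,1+\lambda_H\}^{1/4}\,(d/\varepsilon)^C\,L_0^{Ck}$$
*queries of order one.*

The bound does not depend on $n$. It is consistent with the classical $\sqrt\kappa$ lower bound for minimization, which needs dimension of order $\sqrt\kappa$.

The main task is to evaluate the objective. For $q=\mathcal N(m,A^2)$,
$$\mathbb E_qV=V(m)+\mathbb Ef(\xi),\qquad f(x):=\tfrac12\bigl[V(m+Ax)+V(m-Ax)\bigr]-V(m).\tag{1}$$
Call a function a *$k$-sum* if it is a finite sum of even convex functions, each vanishing at zero and depending on at most $k$ linear forms. Such a function is nonnegative and nondecreasing along rays. The function $f$ in (1) is a $k$-sum.

Plain Monte Carlo is inefficient even for one term. If $f(x)=\kappa(|x_1|-R)_+^2$ has mean one, then $f(\xi)\ne0$ with probability only $\kappa^{-1+o(1)}$. We instead generate $\xi$ as the endpoint of a random walk and split the promising paths. For $K\ge e^4$ and an integer $L\ge\log K$, define the importance function
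$$S(x):=K^{1/4}\Bigl(1+\sum_{j=1}^LK^{j/L-1}f\bigl(\sqrt{L/j}\,x\bigr)\Bigr).\tag{2}$$

> **Algorithm 1: Splitting guided by dilations**
>
> **Input:** $f$, $K$, $L$, horizon $T$, batch parameter $b$.
>
> 1. Start with one particle at $x=0$ with weight $\omega=1$.
> 2. For $i=0,\dots,T-1$, and independently for every current particle $(x,\omega)$:
>    - Set $s\leftarrow b\,S(\sqrt{T/i}\,x)$, reading the argument as $0$ when $i=0$.
>    - Replace the particle by a $\mathrm{Poisson}(\omega s)$ number of children. Each has weight $1/s$ and an independent position drawn from $\mathcal N(x,I/T)$.
> 3. Return $\widehat Z:=\sum\omega f(x)$, summed over the final particles.

**Proposition 2.2.** *Let $f$ be a $k$-sum with $Z:=\mathbb Ef(\xi)<\infty$. Suppose that, for some $K\ge e^4$,*
$$\mathbb Ef(\sigma\xi)\le K(1+Z)\sigma^3\qquad\text{for all }\sigma\ge1.\tag{3}$$
*For $0<\delta\le1$, set $L=\lceil\log(K/\delta)\rceil$, $T=C_1kL$ and $b=L^{C_1k}\delta^{-2}$, where $C_1$ is a sufficiently large absolute integer. Then Algorithm 1 satisfies*
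$$\mathbb E\widehat Z=Z,\qquad\mathbb E|\widehat Z-Z|\le\delta(1+Z).$$
*Its expected number of evaluations of $f$ is at most $K^{1/4}L^{Ck}\delta^{-2}(1+Z)$.*

Theorem 2.1 follows by rounding the target and applying convex optimization with approximate evaluations. Appendix A contains both proofs.

**Interpretation.** The following heuristic explains the exponent. A term that becomes active at distance $\sqrt{2s\log K}$ needs weight about $K^s$ to affect $Z$. A path heading there has covered the fraction $t$ of the distance at time $t$, an event of probability about $K^{-st}$. Dilating its position by $1/t$ activates the term. At this dilation the other terms typically contribute at most about $K^{1-t}$, so the term stands out once $t\ge1-s$. Splitting does the rest. The unguided part of the search therefore costs $K^{s(1-s)}\le K^{1/4}$.

## 3 A matching query lower bound

**Theorem 3.1.** *For all sufficiently large $\kappa$, there are a dimension $d=\Theta((\log\kappa)^3)$ and a family of real-analytic potentials in $\mathcal R_{d,1}(\kappa)$ with*
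$$F(\gamma)-F^\star\le10,\qquad\lambda_H\le C\kappa(\log\kappa)^{3/2},$$
*for which the following holds. For every $r\ge1$, a randomized algorithm that attains accuracy $1$ throughout the family with at most $N$ queries of order $r$ must have*
$$N\ge\frac{\kappa^{1/4}}{(C\log\kappa)^{3r+5}}.$$

Fix $r\ge1$, $\varepsilon\le1$ and $\Delta_0\ge10$. Appending standard Gaussian coordinates does not affect the proof. The two theorems therefore show that the query complexity of $\mathcal R_{d,k}(\kappa)$ is
$$\kappa^{1/4+o(1)}\qquad\text{when}\quad C(\log\kappa)^3\le d\le\kappa^{o(1)},\quad k=o\Bigl(\frac{\log\kappa}{\log\log\kappa}\Bigr).$$
The exponent of $\lambda_H$ in Theorem 2.1 is also optimal.

The proof rests on three lemmas, which are proved in Appendix B.

**The target family.** Set
$$R^2:=4\log\kappa,\qquad M:=\lfloor\kappa^{1/4}/R^3\rfloor,\qquad d:=\lceil25R^6\rceil.$$
Fix unit vectors $g_1,\dots,g_M\in\mathbb R^d$ with $|g_i^\top g_j|\le1/(10R^2)$ for $i\ne j$. They exist because normalized random sign vectors fail this condition with probability at most $M^2e^{-d/(200R^4)}<1$.

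For a loss $\ell$, write $E(s):=\mathbb E\ell(\sqrt s\,G)$. Call $\ell$ *admissible* if it is smooth and even, and
$$0\le\ell''\le1,\quad0\le\ell(z)\le1+z^2,\quad E(4)\ge cR^{-3}\kappa^{-1/2},\quad E(2+R^{-2})\le C\kappa^{-1}.\tag{4}$$
Choose $w$ with $8\le wE(4)\le9$. For an $M\times M$ matrix $W$, define
$$V_W(x):=\tfrac12\|x\|^2+w\sum_{i,j=1}^MW_{ij}\,\ell\bigl((g_i+g_j)^\top x\bigr).\tag{5}$$
Say that $W$ is *planted at $a$* if its off-diagonal entries lie in $[0,2R]$, if $W_{aa}=1$, and if its other diagonal entries vanish.

The off-diagonal covariates have length close to $\sqrt2$ and barely affect the objective. The covariate $2g_a$ has length $2$, and an accurate Gaussian must contract in its direction.

**Lemma 3.2.** *Let $\ell$ be admissible and $\kappa$ sufficiently large. To every Gaussian $q$ one can assign a list $\mathcal I(q)\subseteq\{1,\dots,M\}$ of size at most $100R^4$, independently of $W$, with the following property. If $W$ is planted at $a$, then $V_W\in\mathcal R_{d,1}(\kappa)$, $F(\gamma)-F^\star\le10$, and*
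$$F(q)-F^\star\le2\quad\Longrightarrow\quad a\in\mathcal I(q).$$

**Queries as matrix–vector products.** The covariates in (5) are pairwise sums. If $\ell(y+z)$ has low rank as a kernel in $(y,z)$, a query therefore reveals only a few products $Wu$.

**Lemma 3.3.** *There is a real-analytic admissible loss with $|\ell'''|\le CR^5$ for which every query of order $r$ to $V_W$ can be answered exactly from at most $CR^6(d+1)^r$ products $Wu$. The vectors $u$ depend only on the query point.*

**Difficulty of finding the diagonal entry.** Let $\Xi$ be an $M\times M$ matrix with zero diagonal and independent standard Gaussian off-diagonal entries.

**Lemma 3.4.** *Consider a deterministic algorithm making $Q\le M$ adaptive matrix–vector queries. Let $\mathbb P_0$ and $\mathbb P_a$ be the laws of its transcript for the matrices $\Xi$ and $\Xi+e_ae_a^\top$. Then*
$$\frac1M\sum_{a=1}^M\mathrm{TV}(\mathbb P_0,\mathbb P_a)\le\frac{2Q}M+\sqrt{\frac QM}.$$

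**Proof of Theorem 3.1.** Use the loss of Lemma 3.3 and all planted matrices. By (4), $w\le CR^3\sqrt\kappa$, so
$$w\sum_{i,j}W_{ij}\le w(2RM^2+1)\le C\kappa/R^2.\tag{6}$$
Together with $|\ell'''|\le CR^5$, this gives the bound on $\lambda_H$.

Draw $a$ uniformly and set $W=R(\mathbf1\mathbf1^\top-I)+\Xi+e_ae_a^\top$. This matrix is planted at $a$ except with probability at most $M^2e^{-R^2/2}=o(1)$. Extend the algorithm arbitrarily outside the family, keeping its query budget. By Markov's inequality and Lemma 3.2, its output satisfies $\mathbb P(a\in\mathcal I(q))\ge\frac12-o(1)$.

By Lemma 3.3, the algorithm can be simulated with $Q\le CNR^6(d+1)^r$ products with $\Xi+e_ae_a^\top$. Suppose $Q\le M/16$. Under $\mathbb P_0$ the list is independent of $a$. Applying Lemma 3.4 for each value of the internal randomness gives
$$\mathbb P(a\in\mathcal I(q))\le\frac{100R^4}M+\frac18+\frac14=\frac38+o(1),$$
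a contradiction. Hence $Q>M/16$, which gives the stated bound on $N$. ∎

**Remark 3.5.** The covariates and the loss may be revealed to the algorithm. Only the weights are hidden.

## 4 Logistic regression with finite precision

The loss of Lemma 3.3 is designed to withstand exact arithmetic and arbitrarily distant queries. For bounded queries of finite precision, the logistic loss suffices.

**Theorem 4.1.** *For all sufficiently large $\kappa$, there is a family of logistic-regression posteriors in $\mathcal R_{d,1}(\kappa)$, with $d=\Theta((\log\kappa)^3)$ and $F(\gamma)-F^\star\le10$. Each has a standard Gaussian prior, a fixed intercept, and at most $\kappa$ unweighted observations with covariates of norm $O(\sqrt{\log\kappa})$.*

*Let $\rho,p,r\ge1$. Suppose a randomized algorithm makes at most $N$ queries of order $r$, all of norm at most $\rho$. If it attains accuracy $1$ throughout the family for every oracle with entrywise error at most $2^{-p}$, then*
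$$N\ge\frac{\kappa^{1/4}}{(\rho\,p\log\kappa)^{C_r}},$$
*where $C_r$ depends only on $r$.*

The proof, in Appendix C, takes $W=\mathbf1_X\mathbf1_Y^\top$ for two sets $X$ and $Y$. A diagonal term appears exactly when the sets intersect, so GVI solves set disjointness.

## 5 Conclusion

Additive structure changes the optimal exponent of $\kappa$ in black-box GVI from $1$ to $1/4$, with no restriction on Hessian variation or sample size. Our results concern this exponent. The polynomial factor in $d/\varepsilon$ is large and unoptimized, and we make no claim about practical performance.

The exponent remains $1/4$ for $k=o(\log\kappa/\log\log\kappa)$, while the construction of Park, Jang and Chen gives $\kappa^{1-o(1)}$ at $k=\Theta((\log\kappa)^2)$. The transition between these ranks remains open, as does Theorem 4.1 with exact, unrestricted queries.

## Appendix A. Proofs for Section 2

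We use the standard bounds
$$c(1+y)^{-1}e^{-y^2/2}\le\mathbb P(|G|>y)\le e^{-y^2/2},\qquad y\ge0.\tag{7}$$

### A.1 The importance function

Let $f,K,\delta,L,T,b$ be as in Proposition 2.2, so that $L\ge4$ and $K^{1/L}\le e$. Put $\eta:=1/(2L)$ and $\Gamma:=2(6L)^k$. We first compare $f$ with a sum of indicators. This sum is used only in the analysis.

**Lemma A.1.** *There are countably many $c_\nu,R_\nu>0$ and unit vectors $v_\nu$ such that*
$$h(x):=\sum_\nu c_\nu\mathbf1\{|v_\nu^\top x|>R_\nu\}\qquad\text{satisfies}\qquad f(x)\le h(x)\le\Gamma f\Bigl(\frac x{1-\eta}\Bigr).$$

*Proof.* Fix a summand $f_i$ and an integer $j$. The set $U=\{f_i\le2^j\}$ is closed, convex and symmetric, with zero in its interior. Its polar $U^\circ$ is compact and spans a space of dimension at most $k$. Moreover, $x\in U$ if and only if $\|x\|_U:=\max_{y\in U^\circ}y^\top x\le1$.

The volumetric covering bound gives $Y\subseteq U^\circ$ with $|Y|\le(3/\eta)^k$ and $U^\circ\subseteq Y+\eta U^\circ$. Hence $(1-\eta)\|x\|_U\le\max_{y\in Y}|y^\top x|\le\|x\|_U$, and
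$$\mathbf1\{f_i(x)>2^j\}\le\sum_{y\in Y\setminus\{0\}}\mathbf1\{|y^\top x|>1-\eta\}\le(6L)^k\,\mathbf1\Bigl\{f_i\Bigl(\frac x{1-\eta}\Bigr)>2^j\Bigr\}.$$
Multiply by $2^j$ and sum over $i$ and $j$, using $z\le\sum_{j\in\mathbb Z}2^j\mathbf1\{z>2^j\}\le2z$ for $z\ge0$. ∎

The next lemma controls the growth of $f$ under dilation.

**Lemma A.2.** *With $D:=C\Gamma L^3(1+Z)\ge\Gamma$,*
$$\Lambda(s):=\sum_\nu c_\nu e^{-sR_\nu^2/2}\le DK^{1-s}\qquad\text{for }1/L\le s\le1.$$

*Proof.* Let $\mu(u)$ be the sum of the $c_\nu$ with $R_\nu^2/2\le u$. For every $\sigma>0$,
$$\mu(u)\,\mathbb P\bigl(\sigma|G|>\sqrt{2u}\bigr)\le\mathbb Eh(\sigma\xi)\le\Gamma\,\mathbb Ef\Bigl(\frac{\sigma\xi}{1-\eta}\Bigr).$$
If $u>\log K$, take $\sigma=\sqrt{2u}$ and use (3). If $u\le\log K$, take $\sigma=1-\eta$ and use (7), noting that $u/(1-\eta)^2\le u+2$. In both cases,
$$\mu(u)\le C\Gamma(1+Z)(1+u)^{3/2}\min\{K,e^u\}.$$
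Now $\Lambda(s)=\int_0^\infty se^{-su}\mu(u)\,du$. Splitting the integral at $\log K\le L$ gives
$$\Lambda(s)\le C\Gamma(1+Z)K^{1-s}\Bigl(L(1+L)^{3/2}+\int_0^\infty se^{-sy}(1+L+y)^{3/2}\,dy\Bigr).$$
The remaining integral is at most $CL^{3/2}$ because $s\ge1/L$. ∎

The variance of Algorithm 1 will be controlled by
$$\Psi(x):=\sum_{\nu:\,R_\nu^2\le T}c_\nu\exp\Bigl(-\tfrac12\bigl[R_\nu^2-(v_\nu^\top x)^2\bigr]_+\Bigr).$$
The algorithm cannot evaluate $\Psi$, but it can evaluate the following upper bound. This is the step that produces the exponent $1/4$.

**Lemma A.3.** *For every $x$, $\Psi(x)\le9D\,S(x)$.*

*Proof.* For an index $\nu$, put $u=R_\nu^2/2$ and $t=\min\{1,(v_\nu^\top x)^2/R_\nu^2\}$. Its term in $\Psi(x)$ is $c_\nu e^{-(1-t)u}$. The indices with $t\le2/L$ contribute at most $\Lambda(1-2/L)\le e^2D$.

For each remaining index, choose $j\in\{1,\dots,L-2\}$ with $(j+1)/L<t\le(j+2)/L$. The weighted arithmetic–geometric mean inequality gives
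$$e^{-(1-t)u}=K^{t(1-t)}\,(e^{-u})^{1-t}\,(K^{t-1})^t\le K^{1/4}\bigl(e^{-u}+e^2K^{j/L-1}\bigr).$$
Every index assigned to $j$ satisfies $|v_\nu^\top x|\sqrt{L/(j+1)}>R_\nu$. Since $(j+1)(1-\eta)^2\ge j$, the total weight of these indices is at most
$$h\bigl(\sqrt{L/(j+1)}\,x\bigr)\le\Gamma f\bigl(\sqrt{L/j}\,x\bigr).$$
Therefore
$$\Psi(x)\le e^2D+K^{1/4}\Lambda(1)+e^2\Gamma K^{1/4}\sum_{j=1}^LK^{j/L-1}f\bigl(\sqrt{L/j}\,x\bigr).$$
The claim follows from $\Lambda(1)\le D$, $\Gamma\le D$ and $e^2+1<9$. ∎

### A.2 Proof of Proposition 2.2

Let $t_i=i/T$, and let $\mu_i=\sum\omega\,\delta_x$ be the weighted particle measure after $i$ steps. The expected total weight of a particle's children equals its own weight. By induction, for every measurable $\phi\ge0$,
$$\mathbb E\,\mu_i(\phi)=\mathbb E\,\phi(\sqrt{t_i}\,\xi).\tag{8}$$
In particular, $\widehat Z=\mu_T(f)$ is unbiased.

**Cost.** By Lemma A.1 and (7), $\mathbb Ef(\sqrt{L/j}\,\xi)\le\Lambda(j/L)$. Lemma A.2 then gives
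$$S(0)\le\mathbb ES(\xi)\le K^{1/4}(1+LD).$$
By (8), each new generation has expected size at most $b\,\mathbb ES(\xi)$. A particle uses at most $L$ evaluations. The expected cost is thus at most $L\bigl(1+TbK^{1/4}(1+LD)\bigr)$, which has the claimed form.

**Error.** Let $h_0$ be the part of $h$ with $R_\nu^2\le T$, and let $g=\min\{f,h_0\}$. Then $0\le f-g\le h-h_0$, so
$$\mathbb E(f-g)(\xi)\le e^{-T/4}\Lambda(1/2)\le e^{-T/4}D\sqrt K.\tag{9}$$

Define $\psi_i(x)=\mathbb Eg(x+\sqrt{1-t_i}\,\xi)$. Given generation $i$, the contributions of different parents to $\mu_{i+1}(\psi_{i+1})$ are independent compound Poisson sums. A parent $(x,\omega)$ contributes mean $\omega\psi_i(x)$ and variance
$$\frac{\omega\,\mathbb E\,\psi_{i+1}(x+\xi/\sqrt T)^2}{b\,S(x/\sqrt{t_i})}.\tag{10}$$
Here and below $x/\sqrt{t_0}$ means $0$. Thus $\mu_i(\psi_i)$ is a martingale running from $\mathbb Eg(\xi)$ to $\mu_T(g)$.

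To bound the numerator of (10), consider one indicator in $h_0$ and write $z=v_\nu^\top x$. For $\lambda\ge0$,
$$\mathbf1\{|z|>R_\nu\}\le e^{-\lambda R_\nu}(e^{\lambda z}+e^{-\lambda z}).$$
Average over a Gaussian of variance $1-t_{i+1}$, and then take the $L^2$ norm over a step of variance $1/T$. The result is at most
$$2\exp\Bigl(\lambda(|z|-R_\nu)+\frac{\lambda^2(1-t_i)}2+\frac{\lambda^2}{2T}\Bigr).$$
For $\lambda=0$ this equals $2$. For $\lambda=R_\nu$ it is at most $2\sqrt e\,\exp\bigl(z^2/(2t_i)-R_\nu^2/2\bigr)$, because $R_\nu^2\le T$ and $R_\nu|z|-t_iR_\nu^2/2\le z^2/(2t_i)$. Minkowski's inequality now gives
$$\mathbb E\,\psi_{i+1}(x+\xi/\sqrt T)^2\le4e\,\Psi(x/\sqrt{t_i})^2.$$

Direct integration gives $\mathbb E\exp(-\frac12[R_\nu^2-G^2]_+)\le(1+R_\nu)e^{-R_\nu^2/2}$. Hence $\Psi(0)\le\mathbb E\Psi(\xi)\le(1+\sqrt T)D$. Summing (10) over particles and steps, and using (8) and Lemma A.3, we obtain
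$$\operatorname{Var}\mu_T(g)\le\frac{36e\,T(1+\sqrt T)D^2}b.$$
Together with (9), this yields
$$\mathbb E|\widehat Z-Z|\le CDT^{3/4}b^{-1/2}+2e^{-T/4}D\sqrt K.$$
Since $D/(1+Z)\le L^{Ck}$ and $\sqrt K\le\delta e^L$, the right side is at most $\delta(1+Z)$ for large $C_1$. ∎

### A.3 Proof of Theorem 2.1

Let $\mathbb B$ denote the Euclidean unit ball. We use two known results.

**(R)** *(Grötschel, Lovász and Schrijver, 1988, Theorem 4.6.1.)* Suppose a convex body $U\subset\mathbb R^d$ lies in a known ball of radius $r_1$ and contains a ball of known radius $r_0$. Then $\operatorname{poly}(d,\log(r_1/r_0))$ separation queries find $x_0$ and an invertible $B$ with
$$x_0+B\mathbb B\subseteq U\subseteq x_0+2d^{3/2}B\mathbb B.$$

**(O)** *(A consequence of Lee, Sidford and Vempala, 2018, Theorems 14 and 15.)* Let $\mathcal K\subset\mathbb R^{d'}$ be convex, with $z_0+r_0\mathbb B\subseteq\mathcal K\subseteq z_0+r_1\mathbb B$ for known $z_0,r_0,r_1$. A $\beta$-membership oracle asserts either $z\notin\mathcal K$ or $\operatorname{dist}(z,\mathcal K)\le\beta$, and is correct with probability at least $1-\beta$. With probability at least $1-\zeta$, one can find a point within distance $\zeta$ of $\mathcal K$ whose last coordinate exceeds the minimum over $\mathcal K$ by at most $\zeta$. Both the number of calls and $1/\beta$ are polynomial in $d'$, $r_1$, $1/r_0$ and $1/\zeta$.

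Below, $P$ denotes a known quantity of size at most $(dL_0)^C$, which may increase between occurrences.

**Rounding.** Strong convexity of $F$ gives $\|m_\star\|\le\sqrt{2\Delta_0}$. The optimality conditions give $\|\nabla V(m_\star)\|\le\kappa\sqrt d$. The minimizer of $V$ therefore has norm at most $\sqrt{2\Delta_0}+\kappa\sqrt d$, and the ellipsoid method finds $x_1$ with $V(x_1)\le\min V+1$ in $P$ queries.

The set $U=\{V\le V(x_1)+1\}$ contains $x_1$, has diameter at most $4$, and contains a ball of radius $\sqrt{2/\kappa}$. Apply (R), using gradients for separation. Then $\|B\|_{\rm op}\le2$. Define
$$\widetilde V(y):=V(x_0+By)-V(x_1)-1.$$
This function satisfies Assumption 1.2. Its Hessian is at most $4\kappa I$ and is $8\lambda_H$-Lipschitz. It is nonpositive on $\mathbb B$ and positive outside $2d^{3/2}\mathbb B$, and its minimum lies in $[-2,-1]$. Convexity along rays from its minimizer, together with smoothness, gives
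$$\frac{\|y\|}{4d^{3/2}}-4\le\widetilde V(y)\le2\kappa\bigl(\|y\|+2d^{3/2}\bigr)^2.\tag{11}$$
Objective gaps are affine invariant. It therefore suffices to minimize
$$\widetilde F(\theta):=\mathbb E\widetilde V(m+A\xi)-\log\det A,\qquad\theta=(m,A),$$
over symmetric $A$, where $\widetilde F=+\infty$ unless $A\succ0$.

**A well-rounded epigraph.** Let $r_0=c/\sqrt{dL_0}$ and $\theta_0=(0,2r_0I)$. If $\|\theta-\theta_0\|\le r_0$, then $A\succeq r_0I$ and $\|m+A\xi\|\le r_0(1+3\|\xi\|)$. For small $c$, the latter exceeds one with probability at most $e^{-20L_0}$. Cauchy–Schwarz and (11) give $\mathbb E\widetilde V(m+A\xi)\le1$. Hence $\widetilde F\le H:=1+d\log(1/r_0)$ on this ball.

Next, $\mathbb E\|m+A\xi\|\ge\max\{\|m\|,\sqrt{2/\pi}\|A\|_{\rm op}\}\ge\|\theta\|/(2\sqrt d)$. By (11),
$$\widetilde F(\theta)\ge\frac{\|\theta\|}{8d^2}-4-d\log\|\theta\|.$$
It follows that the convex set
$$\mathcal K:=\{(\theta,t):\widetilde F(\theta)\le t\le H+2\}$$
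lies in $P\mathbb B$. It also contains the ball of radius $r_0$ about $z_0=(\theta_0,H+1)$.

**Membership test.** Fix a tolerance $0<\tau\le1$. Given $z=(\theta,t)$, reject if $A\not\succ0$, $t>H+2$ or $\|z\|>P$. Otherwise form $f$ from $\widetilde V$ as in (1). Then $z\in\mathcal K$ exactly when
$$Z\le Z_0:=t-\widetilde V(m)+\log\det A.$$
We have $Z_0\le P$. Reject also if $Z_0<0$.

Smoothness gives $f(x)\le2\kappa\|Ax\|^2$. If $\lambda_H<\infty$, Taylor's theorem shows that $f(x)$ differs from a quadratic form by at most $\frac43\lambda_H\|Ax\|^3$. For $\sigma\ge1$, this implies
$$f(\sigma x)\le\sigma^2f(x)+3\lambda_H\sigma^3\|Ax\|^3.$$
Thus (3) holds with $K=P\min\{\kappa,1+\lambda_H\}$.

Run Algorithm 1 with $\delta=\tau/(20(2+Z_0))$. Abort and reject if its cost exceeds ten times the bound of Proposition 2.2 evaluated at $Z_0$. Otherwise accept exactly when $\widehat Z\le Z_0+\tau/2$.

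Without the abort, $|\widehat Z-Z|\le10\delta(1+Z)$ with probability at least $0.9$. So the test accepts with probability at least $0.8$ if $Z\le Z_0$. It rejects with probability at least $0.9$ if $Z>Z_0+\tau$, because then $Z-10\delta(1+Z)>Z_0+\tau/2$. A majority vote reduces the error probability to any $\beta$ with $O(\log(1/\beta))$ repetitions.

Outside the error event, rejection implies $z\notin\mathcal K$. Acceptance implies $\widetilde F(\theta)\le t+\tau$, and hence $(1-\tau)z+\tau z_0\in\mathcal K$ by convexity. Taking $\tau=\beta/P$ gives a $\beta$-membership oracle.

**Output.** Apply (O), and replace its output $z$ by
$$(\theta',t'):=\frac{r_0z+\zeta z_0}{r_0+\zeta}.$$
If (O) succeeds, this point lies in $\mathcal K$ and $\theta'$ has gap at most $\zeta P$.

To control the expectation, test $(\theta',H+2)$ once more, with $\tau=1$ and error probability $\zeta/\kappa$. Return $\theta'$ if it is accepted, and $\theta_0$ otherwise. If this last test is correct, the gap is at most $\zeta P$ when (O) succeeded and at most $P$ when it failed. Even if the test is wrong, the gap is at most $\kappa P$, since acceptance requires $\|\theta'\|\le P$ and $Z_0\ge0$, which give $\widetilde F(\theta')\le H+2+Z\le\kappa P$.

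The expected gap is therefore at most $3\zeta P$. Choose $\zeta=\varepsilon/(3P)$. The number of runs of Algorithm 1 and every $1/\delta$ are then polynomial in $dL_0/\varepsilon$, and $L=O(L_0)$. This proves the query bound. ∎

## Appendix B. Proofs for Section 3

Recall that $e^{-R^2/8}=\kappa^{-1/2}$. All estimates are for sufficiently large $\kappa$.

**Proof of Lemma 3.2.** The bound (6) holds for every admissible loss. It gives $I\preceq\nabla^2V_W\preceq(1+C\kappa/R^2)I\preceq\kappa I$. Up to an additive constant, the objective is
$$\mathcal F(q)=\mathrm{KL}(q\|\gamma)+w\sum_{i,j}W_{ij}\,\mathbb E_q\ell\bigl((g_i+g_j)^\top X\bigr),$$
in which every term is nonnegative.

The function $E$ is nondecreasing, and $\|g_i+g_j\|^2\le2+R^{-2}$ for $i\ne j$. If $q$ is centered with covariance at most $I$, then (4) and (6) show that the off-diagonal terms total $O(R^{-2})$. Hence $\mathcal F(\gamma)\le10$.

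For $q=\mathcal N(0,I-\frac12g_ag_a^\top)$, the KL term is $\frac12(\log2-\frac12)<0.1$ and the diagonal term is $wE(2)=o(1)$. Thus $\min\mathcal F\le1$, and a gap of at most $2$ implies $\mathcal F(q)\le3$.

Let $s=1-1/(2R^2)$. For $q=\mathcal N(m,\Sigma)$, define
$$\mathcal I(q):=\{i:g_i^\top\Sigma g_i<s\}$$
if $\mathrm{KL}(q\|\gamma)\le3$, and $\mathcal I(q):=\emptyset$ otherwise.

On $[-R,R]$, the density of $\mathcal N(0,s)$ is at least $e^{-1/2}$ times that of $\mathcal N(0,1)$. Since $\mathbb E[(1+4G^2)\mathbf1\{|G|>R\}]=O(R\kappa^{-2})=o(E(4))$, we get $E(4s)\ge E(4)/2$. Also, $\mathbb E\ell(y+\sigma G)$ is even and convex in $y$, so it is smallest at $y=0$. Therefore $g_a^\top\Sigma g_a\ge s$ makes the diagonal term at least $wE(4)/2\ge4$. This proves that $\mathcal F(q)\le3$ implies $a\in\mathcal I(q)$.

It remains to bound $n_q:=|\mathcal I(q)|$ when $\mathrm{KL}(q\|\gamma)\le3$. The inequality $\lambda-1-\log\lambda\ge(1-\lambda)^2/2$ on $(0,1]$ and the Gaussian KL formula give $\|(I-\Sigma)_+\|_F^2\le12$. Consequently,
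$$\frac{n_q}{2R^2}\le\Bigl\langle(I-\Sigma)_+,\sum_{i\in\mathcal I(q)}g_ig_i^\top\Bigr\rangle\le\sqrt{12\Bigl(n_q+\frac{n_q^2}{100R^4}\Bigr)}.$$
Squaring yields $n_q\le100R^4$. ∎

**Proof of Lemma 3.3.** Let $n_0$ be an odd integer in $[2R^6,2R^6+2]$. Define $\ell(0)=\ell'(0)=0$ and
$$\ell''(z):=\mathbb P\Bigl(\mathrm{Bin}\Bigl(n_0,\tfrac{1-\cos(\pi z/(2R))}2\Bigr)>\frac{n_0}2\Bigr).$$
This is an even trigonometric polynomial with values in $[0,1]$ and frequencies $j\pi/(2R)$, $0\le j\le n_0$. Thus $0\le\ell(z)\le z^2/2$. Bernstein's inequality gives $|\ell'''|\le n_0\pi/(2R)\le CR^5$.

For $|z|\le R-1/R$, the success probability is at most $\frac12-\frac1{2R^2}$. Hoeffding's inequality then gives $\ell''(z)\le e^{-R^2}=\kappa^{-4}$. For $R\le|z|\le3R$, the success probability is at least $\frac12$, so $\ell''(z)\ge\frac12$. Integrating twice,
$$\frac{\mathbf1\{|z|\ge R+1/R\}}{4R^2}\le\ell(z)\le\frac{z^2}{2\kappa^4}+\frac12\bigl(|z|-R+1/R\bigr)_+^2.$$
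The left inequality and (7) give $E(4)\ge cR^{-3}\kappa^{-1/2}$. The right inequality and $\mathbb E(|G|-y)_+^2\le e^{-y^2/2}$ give
$$E(s)\le\frac s2\Bigl(\kappa^{-4}+e^{-(R-1/R)^2/(2s)}\Bigr),$$
which is at most $C/\kappa$ at $s=2+R^{-2}$. So $\ell$ is admissible.

The loss belongs to the span of $1$, $z$, $z^2$ and the sines and cosines with the nonzero frequencies above. This space is translation invariant and has a basis $\phi_1,\dots,\phi_{2n_0+3}$. Hence $\ell(y+z)=\sum_s\chi_s(y)\phi_s(z)$ with smooth $\chi_s$, and
$$V_W(x)=\tfrac12\|x\|^2+w\sum_{s=1}^{2n_0+3}\bar u_s(x)^\top Wu_s(x),$$
where $\bar u_s(x)=(\chi_s(g_i^\top x))_i$ and $u_s(x)=(\phi_s(g_j^\top x))_j$. By Leibniz's rule, a query of order $r$ is determined by the products of $W$ with the partial derivatives of the $u_s$ through order $r$. There are at most $(2n_0+3)(d+1)^r$ of these. ∎

**Proof of Lemma 3.4.** By Gram–Schmidt and padding, we may assume that the algorithm makes exactly $Q$ orthonormal queries $u_1,\dots,u_Q$. Fix $a$, and set $\alpha_t=e_a^\top u_t$ and $\tau_t=\sum_{s\le t}\alpha_s^2$.

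Stop the algorithm just before any query that would make $\tau_t>1/2$. Let $\mathbb P_0'$ and $\mathbb P_a'$ be the laws of the stopped transcript. Splitting each event according to whether stopping occurs gives
$$\mathrm{TV}(\mathbb P_0,\mathbb P_a)\le\mathbb P_0(\tau_Q>1/2)+\mathrm{TV}(\mathbb P_0',\mathbb P_a').\tag{12}$$

Write the matrix as $\Xi+\vartheta e_ae_a^\top$ with $\vartheta\in\{0,1\}$. Given the past transcript, the next query is fixed, and the matrix has its Gaussian law conditioned on the observed linear equations. Its rows remain independent. Only row $a$ has a conditional law that depends on $\vartheta$.

For fixed orthonormal queries, the responses $y_1,\dots,y_t$ of row $a$ have law $\mathcal N(\vartheta\alpha,I-\alpha\alpha^\top)$, where $\alpha=(\alpha_1,\dots,\alpha_t)$. Gaussian conditioning gives
$$y_t\mid\text{past}\ \sim\ \mathcal N\Bigl(\frac{\alpha_t\bigl(\vartheta-\sum_{s<t}\alpha_sy_s\bigr)}{1-\tau_{t-1}},\ \frac{1-\tau_t}{1-\tau_{t-1}}\Bigr).$$
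Before stopping, the KL divergence between these two conditional laws is
$$\frac{\alpha_t^2}{2(1-\tau_{t-1})(1-\tau_t)}\le2\alpha_t^2.$$
The chain rule gives $\mathrm{KL}(\mathbb P_0'\|\mathbb P_a')\le2\,\mathbb E_0\tau_Q$. By (12) and the inequalities of Markov and Pinsker,
$$\mathrm{TV}(\mathbb P_0,\mathbb P_a)\le2\,\mathbb E_0\tau_Q+\sqrt{\mathbb E_0\tau_Q}.$$
The sum of $\tau_Q$ over $a$ equals $\sum_t\|u_t\|^2=Q$. Averaging over $a$ and applying Jensen's inequality finishes the proof. ∎

## Appendix C. Proof for Section 4

We use the set-disjointness lower bound (Kalyanasundaram and Schnitger, 1992; Razborov, 1992). Two players hold $X,Y\subseteq\{1,\dots,M\}$ with $|X\cap Y|\le1$. Every protocol with shared randomness that decides whether the sets intersect, with error at most $1/3$, exchanges $\Omega(M)$ bits.

**The posteriors.** Let $\operatorname{sp}(t)=\log(1+e^t)$ and
$$\ell(z):=R^{-2}\bigl[\operatorname{sp}(Rz-R^2)+\operatorname{sp}(-Rz-R^2)\bigr].$$
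This loss is even, with $0\le\ell''\le\frac12$ and $0\le\ell(z)\le1+z^2$. Since $\ell(z)\ge R^{-2}\log2$ for $|z|\ge R$, (7) gives $E(4)\ge cR^{-3}\kappa^{-1/2}$.

For $s\ge1$ we have $\operatorname{sp}(t)\le se^{t/s}$, which gives $E(s)\le2sR^{-2}e^{-R^2/(2s)}$. Hence $\ell$ is admissible and $R^2E(4)=o(1)$. We may therefore choose $w$ to be an integer multiple of $R^2$.

With $W=\mathbf1_X\mathbf1_Y^\top$, the potential (5) is that of logistic regression with intercept $-R^2$ and all labels zero. Its covariates are $\pm R(g_i+g_j)$ for $(i,j)\in X\times Y$, each repeated $w/R^2$ times. By (6), there are at most $\kappa$ observations. The family consists of the pairs with $|X\cap Y|=1$, for which $W$ is planted at the common element.

**Simulating a query.** The loss is holomorphic on $|\operatorname{Im}z|\le1/R$ and is bounded there by $C(1+|z|)$. Its $j$th Chebyshev coefficient on $[-2\rho,2\rho]$ therefore has magnitude at most $C\rho(1+1/(2\rho R))^{-j}$ (Trefethen, 2013, Theorem 8.1). Derivatives through order $r$ of the $j$th Chebyshev polynomial are bounded by $j^{2r}$ on $[-1,1]$.

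It follows that a polynomial of degree $n_1\le(\rho p\log\kappa)^{C_r}$ approximates $\ell$ and its first $r$ derivatives on $[-2\rho,2\rho]$ within $2^{-p-r-1}/\kappa$. By (6), substituting this polynomial for $\ell$ changes each entry of a reply at $\|x\|\le\rho$ by at most $2^{-p-1}$.

After the substitution, each entry is a known prior term plus a known bilinear form in the moments
$$\sum_{i\in X}(g_i^\top x)^jg_i^\nu,\qquad\sum_{i\in Y}(g_i^\top x)^jg_i^\nu.$$
Here $j\le n_1$, and $g_i^\nu$ ranges over monomials of degree at most $r$ in the coordinates of $g_i$. The number of moments is at most $(\rho p\log\kappa)^{C_r}$. The moments and coefficients have magnitude at most $\exp((\rho p\log\kappa)^{C_r})$.

After increasing $C_r$, the players can thus exchange rounded moments using $(\rho p\log\kappa)^{C_r}$ bits. They then compute the same reply, with entrywise error at most $2^{-p}$.

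**The protocol.** The players simulate the algorithm with shared randomness for at most $N$ queries and obtain a Gaussian $q$. They exchange their membership bits on $\mathcal I(q)$ and report an intersection if they find one.

This never errs on disjoint sets. On intersecting sets it succeeds with probability at least $1/2$, by Markov's inequality and Lemma 3.2. Two repetitions give error at most $1/4$. Therefore
$$N(\rho p\log\kappa)^{C_r}+CR^4\ge cM,$$
which proves Theorem 4.1 after increasing $C_r$. ∎
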